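\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}

\title{Root-$T$ Inference for Supervised Factor Models with Dimension up to a Small Multiple of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The supervised factor model is an infinite-order vector autoregression whose coefficient matrices share low-dimensional column and row spaces. This paper constructs confidence intervals and significance tests for it from $T$ observations of $N$ series. We assume bounded ranks, factor strengths bounded below, exponentially decaying coefficients, and sub-Gaussian errors with independent standardized coordinates and an unknown, well-conditioned covariance matrix. No sparsity is assumed. The target may be any function of the coefficients that is analytic, with bounded gradient, on a neighborhood of fixed size, and whose information bound stays away from zero. The interval has asymptotically exact coverage and length of order $T^{-1/2}$ whenever $N/T$ is below a small constant, although the coefficient matrices need not be consistently estimable in this range. When $N=o(T)$, the estimator attains the classical information bound. Both conditions have the right order: for a single coefficient, the bound is not uniformly attainable if $\liminf N/T>0$, nor is the rate $T^{-1/2}$ if $N/T\to\infty$. The main tool is a general theorem on bias corrections of growing order for holomorphic functionals.
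\end{abstract}

\section{Introduction}

Infinite-order vector autoregressions (VARs) describe general invertible linear time series, and they need some dimension reduction before they can be fitted to a large panel. \citet{HLL} proposed the supervised factor model
\begin{equation}\label{eq:model}
y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t=\varepsilon_t+\sum_{j\ge1}\Psi_j\varepsilon_{t-j},\qquad A_j=U_1G_jU_2',\quad \Psi_j=U_1H_jU_2',
\end{equation}
where $y_t\in\mathbb R^N$, and $U_1$ and $U_2$ hold the loadings of $r_1$ response factors and $r_2$ predictor factors. For bounded ranks, their estimator has squared error of order $N\log T/T$ when $T\gtrsim N\log^2T$. A user of the model will also want to know whether a lag is inactive, whether a series is predictable, and whether it helps to forecast the others. These questions need standard errors, and \citet{HLL} leave such inference as an open problem.

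Existing inference methods do not cover this model in high dimensions. The normal limits of \citet{LR} for VAR sieves and of \citet{WZLL} for low-rank VARs hold for fixed $N$. Tests for high-dimensional VARs rely on sparsity \citep{ZR,KKP}, and the tensor inference of \citet{XZZ} concerns independent observations with a known design distribution. In \eqref{eq:model}, both loading matrices and the $N\times N$ error covariance matrix are dense and unknown. A plug-in or one-step estimator can then have a bias of order $N/T$. This happens already for $|\beta|^2$ in the submodel $w_t=\beta x_{t-1}+e_t$ with scalar $x_t$. Such a bias is negligible only under the classical condition $N^2=o(T)$; see also \citet{Portnoy}.

Higher-order bias correction has a long history for independent data \citep{INK,Robins}. Corrections of fixed order allow dimension $T^a$ with $a<1$ \citep{K21,KZ}. The closest general methods estimate the terms of a Taylor expansion by sample splitting or by $U$-statistics \citep{ZLZ,KL,CK}. With an expansion of growing order, \citet{CK} obtain normal limits for precision matrices and regression projections when $N\log^2T=o(T)$. For the particular case of linear forms of Gaussian principal components, \citet{KLN} reach $N=o(T)$. We know of no general result that removes the logarithms and continues to hold when the dimension is proportional to the sample size.

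The first contribution of this paper is an inference theory for \eqref{eq:model}, under bounded ranks and the decay, signal strength and error conditions in Section 2.1. For analytic targets with a nondegenerate information bound, we obtain asymptotically exact intervals of length $O_p(T^{-1/2})$ whenever $N/T$ is below a small constant. This includes the case $N\asymp T$, where even the submodel $w_t=v'x_{t-1}+e_t$ admits no consistent estimator of $v$. When $N=o(T)$, our estimator has the variance that Gaussian maximum likelihood has in fixed dimension. The three questions above receive tests that detect every alternative of size larger in order than $T^{-1/2}$. For comparison, the threshold for lag selection in \citet{HLL} has order at least $(N/T)^{1/2}$. The second contribution is a pair of lower bounds showing that neither condition on $N$ can be improved in order.

The third contribution is the general theorem behind the upper bounds. Our estimator belongs to the Taylor and $U$-statistic family mentioned above, and the new element is its analysis. We evaluate the derivatives of a holomorphic functional at a \emph{complex} Gaussian vector. This turns a bound on a ball into a bound on the Frobenius norm of each derivative, with exactly the factorial that a complete $U$-statistic cancels. The variances of successive corrections then decay geometrically, with ratio of order $N/T$. A similar argument shows that the corrections are asymptotically normal even when they are not negligible.

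Section 2 gives the procedure and its properties. Section 3 treats computation and the general theorem, Section 4 concludes, and the Appendix contains the proofs. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\op$ is the operator norm, and a prime denotes transposition without conjugation. For a matrix series $X(z)=\sum_hX_hz^h$, we write
\[
\|X\|_W=\sum_h\|X_h\|_\op,\qquad \|X\|_2^2=\sum_h|X_h|^2,\qquad X^\sharp(z)=X(1/z)',\qquad \int X=X_0 .
\]
Inner products are extended bilinearly to complex vectors.

\section{High-dimensional inference for supervised factor models}

\subsection{Model and targets}

Let $\Psi(z)=I+\sum_{j\ge1}\Psi_jz^j$ and $A(z)=\sum_{j\ge1}A_jz^j=I-\Psi(z)^{-1}$, and mark true values by an asterisk. By Proposition 1 of \citet{HLL}, the $A_j^*$ and the $\Psi_j^*$ have the same column space and the same row space. Denote the dimensions of these spaces by $r_1,r_2$ and the orthogonal projections onto them by $P_1,P_2$. The constants $\kappa\ge1$, $\rho\in(0,1)$ and $\Lambda\ge1$ below are fixed.

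\begin{assumption}[Exponential decay]\label{a1}
$\|\Psi_j^*\|_\op\le\kappa\rho^j$ and $\|A_j^*\|_\op\le\kappa\rho^j$ for all $j\ge1$.
\end{assumption}

\begin{assumption}[Factor structure]\label{a2}
$1\le r_1,r_2\le\kappa$, and the nonzero eigenvalues of $\sum_jA_j^*A_j^{*\prime}$ and $\sum_jA_j^{*\prime}A_j^*$ are at least $1/\kappa$.
\end{assumption}

\begin{assumption}[Errors]\label{a3}
$\varepsilon_t=(\Sigma^*)^{1/2}\xi_t$, where the eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$. The $\xi_t$ are i.i.d., and their coordinates are independent with mean zero, variance one and sub-Gaussian norm at most $\kappa$.
\end{assumption}

Assumptions \ref{a1} and \ref{a3} are uniform versions of the conditions of \citet{HLL}. A lower bound on the factor strength also appears in the analysis of their algorithm. They allow the ranks to grow, and we do not. The target is a real number $\psi^*=\psi(\Psi^*,\Sigma^*)$, where $\psi$ is a known function.

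\begin{assumption}[Analytic target]\label{a4}
The function $\psi$ is real at real arguments and holomorphic on the set of complex $(\Psi,\Sigma)$, with $\Sigma=\Sigma'$, such that $\|\Psi-\Psi^*\|_W+\|\Sigma-\Sigma^*\|_\op<1/\Lambda$. At each point of this set that has the form $\Psi_j=U_1H_jU_2'$ with $U_i\in\mathbb C^{N\times r_i}$,
\[
|D\psi[\dot\Psi,\dot\Sigma]|\le\Lambda(\|\dot\Psi\|_2+|\dot\Sigma|).
\]
Either $\psi$ does not depend on $\Sigma$, or the errors are Gaussian.
\end{assumption}

Let $a$ and $b$ be unit vectors. Since $\dot A=\Psi^{-1}\dot\Psi\Psi^{-1}$, Assumption \ref{a4} holds, with $\Lambda$ depending only on $\kappa$ and $\rho$, for coefficients $a'A_jb$, impulse responses $a'\Psi_jb$ and lag strengths $\tr(A_jA_j')$. With Gaussian errors it also covers the predictive $R^2$ of a series, $1-a'\Sigma a/\sum_{j\ge0}a'\Psi_j\Sigma\Psi_j'a$, where $\Psi_0=I$. It does not cover long-run multipliers $a'\Psi(1)b$.

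We next define the benchmark variance. Let $p=\lceil\log^3T\rceil$, and let $\Psi^\circ$ be $\Psi^*$ truncated after lag $p$. The \emph{information bound} is
\begin{equation}\label{eq:V}
V=\sup\Big\{(D\psi[\dot\Psi,\dot\Sigma])^2:\ \|\Sigma^{-1/2}\Psi^{-1}\dot\Psi\Sigma^{1/2}\|_2^2+\tfrac12|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}|^2\le1\Big\},
\end{equation}
evaluated at $(\Psi^\circ,\Sigma^*)$. The supremum is over real directions tangent to the model with ranks $(r_1,r_2)$ and $p$ moving average lags. The quadratic form in \eqref{eq:V} is the Gaussian Fisher information per observation. Thus $V$ is the variance given by classical likelihood theory when $N$ and $p$ are held fixed.

\subsection{Debiased estimation}

Choose an integer $B$ with $2\le B\le\log T$, and cut $y_1,\dots,y_T$ into $B+1$ consecutive segments of length $m=\lfloor T/(B+1)\rfloor$. Put
\[
\delta=\{(N+p^2)/m\}^{1/4},\qquad K=\lceil\log_2T\rceil,\qquad n=\lfloor m/K\rfloor-3p .
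\]
The first segment gives a pilot estimate, and each of the others gives one estimate of $\psi^*$. The procedure does not use the ranks or the constants $\kappa,\rho,\Lambda$. If any step is undefined, it returns zero.

\medskip\noindent\textit{Pilot.} On the first segment, solve the Yule--Walker equations of order $q=\lceil\delta^{-1/2}\rceil$, using $\check\Gamma_h=(m-h)^{-1}\sum_{t\le m-h}y_{t+h}y_t'$. This gives $\check A(z)$, an error covariance matrix $\wt\Sigma$, and $\check\Psi=(I-\check A)^{-1}$. Let $\wt U_1$ and $\wt U_2$ hold the orthonormal eigenvectors of $\sum_{j=1}^p\check\Psi_j\check\Psi_j'$ and $\sum_{j=1}^p\check\Psi_j'\check\Psi_j$ with eigenvalues above $\delta^{1/2}$, and set $\wt H_j=\wt U_1'\check\Psi_j\wt U_2$.

The pilot also fixes the coordinates. Let $\V$ be the Euclidean space of $\theta=(X_1,X_2,H_1,\dots,H_p,\Sigma)$ with $\wt U_i'X_i=0$ and $\Sigma=\Sigma'$. With $U_i=\wt U_i+X_i$ and $H(z)=\sum_{j=1}^pH_jz^j$, define
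\[
\Psi_\theta(z)=I+U_1H(z)U_2',\qquad f_\theta=\Psi_\theta\Sigma\Psi_\theta^\sharp,\qquad J_\theta[u]=f_\theta^{-1}\,Df_\theta[u]\,f_\theta^{-1}\quad(u\in\V).
\]
The pilot is the point $\wt\theta=(0,0,\wt H_1,\dots,\wt H_p,\wt\Sigma)$, and we write $\psi(\theta)$ for $\psi(\Psi_\theta,\Sigma)$.

\medskip\noindent\textit{Scores.} In each later segment, take $K$ consecutive blocks of length $n+3p$. For one block, let $\mathcal T$ be the $n$ time points that follow its first $p$, and set
\[
\wh\Gamma_h=\wh\Gamma_{-h}'=\frac1n\sum_{t\in\mathcal T}y_{t+h}y_t'\quad(0\le h\le2p),\qquad \wh f(z)=\sum_{|h|\le2p}\wh\Gamma_hz^h .
\]
The Whittle score $s\in\V$ of the block and the polynomial map $\eta:\V\to\V$ are defined by
\begin{equation}\label{eq:score}
\langle s,u\rangle=\frac12\int\tr\{J_{\wt\theta}[u](\wh f-f_{\wt\theta})\},\qquad
\langle\eta(\theta),u\rangle=\frac12\int\tr\{J_{\wt\theta}[u](f_\theta-f_{\wt\theta})\}.
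\end{equation}
Given the pilot, $s$ has mean $\eta(\theta)$ under the model with parameter $\theta$. The target is therefore a known function $F=\psi\circ\Theta$ of a mean, where $\Theta$ is the local inverse of $\eta$ with $\Theta(0)=\wt\theta$.

\medskip\noindent\textit{Polarization.} From the scores $s_1,\dots,s_K$ of one segment, form
\begin{equation}\label{eq:polar}
\wh F=\sum_{k=0}^K\frac{(K-k)!}{K!}\sum_{i_1<\dots<i_k}D^kF(0)[s_{i_1},\dots,s_{i_k}].
\end{equation}
This is the polar form of the Taylor polynomial of $F$ of degree $K$. Its terms with $k\le1$ make up the usual one-step estimator. Denote its values on the $B$ segments by $\wh\psi_1,\dots,\wh\psi_B$, with sample mean $\wh\psi$ and sample standard deviation $\wh\sigma$. As in \citet{IM}, we report the Student interval
\begin{equation}\label{eq:CI}
\wh\psi\pm t_{B-1,1-\alpha/2}\,\wh\sigma/\sqrt B .
\end{equation}

\subsection{Asymptotic properties}

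All limits are taken as $T\to\infty$ along arbitrary sequences of dimensions, models and targets with $\kappa,\rho,\Lambda$ fixed. The results are hence uniform over these classes.

\begin{theorem}[Proportional dimension]\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $2\le B\le\log T$. There is a constant $c_0>0$, depending only on $\kappa,\rho,\Lambda$, such that the following holds when $BN\le c_0T$. Both $\wh\psi-\psi^*$ and the length of \eqref{eq:CI} are $O_p(T^{-1/2})$. If also $\liminf V>0$, then \eqref{eq:CI} covers $\psi^*$ with probability tending to $1-\alpha$.
\end{theorem}

\begin{theorem}[Efficiency]\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $B\le\log T$, $B\to\infty$, $BN/T\to0$ and $\liminf V>0$. Then
\[
\sqrt{T/V}\,(\wh\psi-\psi^*)\ \to\ \mathcal N(0,1)\quad\text{in distribution},
\]
and \eqref{eq:CI} has length $2z_{1-\alpha/2}\sqrt{V/T}\,\{1+o_p(1)\}$.
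\end{theorem}

With $B$ fixed, Theorem \ref{t1} allows $N\asymp T$, and the pilot need not be consistent. When $N=o(T)$, the choice $B=\lfloor\min\{\log T,(T/N)^{1/2}\}\rfloor$ meets the conditions of Theorem \ref{t2}.

If the loadings are spread over all series, $V$ tends to zero for an individual coefficient. To cover this case, write $a'A_jb=\gamma_1'G_j\gamma_2$, where $\gamma_1=U_1'a$, $\gamma_2=U_2'b$ and $G_j=\wt U_1'A_j\wt U_2$ are polynomial functions of $\theta$. We apply \eqref{eq:polar} to each of their entries.

\begin{corollary}[Individual coefficients]\label{c1}
Let $\psi=a'A_jb$ with $j\le p$ and unit vectors $a,b$, and let Assumptions \ref{a1}--\ref{a3} hold with $2\le B\le\log T$ and $BN\le c_0T$. Use the product $\wh\gamma_1'\wh G_j\wh\gamma_2$ as the estimate on each segment. Then
\[
\wh\psi-\psi^*=O_p(\sqrt{V/T}+B/T),\qquad V\le C(|P_1a|^2+|P_2b|^2),
\]
where $C$ depends only on $\kappa$ and $\rho$. The coverage statement of Theorem \ref{t1} and Theorem \ref{t2} remain true with $\liminf V>0$ replaced by $TV/B^2\to\infty$.
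\end{corollary}

In particular, if $|P_1a|^2+|P_2b|^2=O(1/N)$ and $B$ is fixed, the error is $O_p\{(NT)^{-1/2}\}$. The three factors also give the significance tests.

\begin{corollary}[Significance tests]\label{c2}
Let Assumptions \ref{a1}--\ref{a3} hold with $B\le\log T$ and $BN\le c_0T$. Consider any row of the following table, with $j\le p$ and unit vectors $a,b$.
\[
\begin{array}{llll}
\text{Null hypothesis}&\text{Estimand}&\text{Dimension }k&\text{Distance }\Delta\\\hline
\text{inactive lag: }A_j^*=0&G_j&r_1r_2&|A_j^*|\\
\text{unpredictability: }a'A^*(z)=0&\gamma_1&r_1&|P_1a|\\
\text{no predictive content: }A^*(z)b=0&\gamma_2&r_2&|P_2b|
\end{array}
\]
For $B>k$, apply Hotelling's one-sample test of level $\alpha$ to the $B$ estimates, rejecting if their sample covariance matrix is singular. The rejection probability tends to $\alpha$ under the null hypothesis, and to one if $\sqrt T\Delta\to\infty$.
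\end{corollary}

The conditions on $N$ cannot be improved in order, even for one coefficient of a rank-one model.

\begin{theorem}[Lower bounds]\label{t3}
Let $\kappa\rho\ge3$, and let $\psi$ be the $(1,2)$ entry of $A_1$. Consider the Gaussian models that satisfy Assumptions \ref{a1}--\ref{a3} with $r_1=r_2=1$.
\begin{itemize}
\item[(i)] If $\liminf N/T>0$, no estimator satisfies $\sqrt{T/V}(\wh\psi-\psi^*)\to\mathcal N(0,1)$ along all sequences of such models with $V\ge1/3$.
\item[(ii)] There is an absolute constant $c>0$ such that, for $N\ge3$ and large $T$, every estimator has error at least $c\min\{1,\sqrt N/T\}$ with probability at least $1/4$ under one of these models. The rate $T^{-1/2}$ is thus not uniformly attainable if $N/T\to\infty$.
\end{itemize}
\end{theorem}

\section{Polarized Taylor estimators}

\subsection{Algorithm}

The derivative tensors in \eqref{eq:polar} need not be formed. Introduce commuting symbols $\tau_1,\dots,\tau_K$ with $\tau_i^2=0$, and compute in the algebra they generate:
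\begin{enumerate}
\item Set $x=\sum_i\tau_is_i$ and $\theta^0=\wt\theta$.
\item For $k=0,\dots,K-1$, set $\theta^{k+1}=\theta^k+D\eta(\wt\theta)^{-1}\{x-\eta(\theta^k)\}$.
\item Expand $\psi(\theta^K)=\sum_Sc_S\prod_{i\in S}\tau_i$ over $S\subseteq\{1,\dots,K\}$, and return $\sum_Sc_S(K-|S|)!/K!$.
\end{enumerate}
By induction, $\theta^k-\Theta(x)$ contains only monomials of degree above $k$. Hence $\theta^K=\Theta(x)$ and $c_S=D^{|S|}F(0)[s_i:i\in S]$, so the output equals \eqref{eq:polar}.

One multiplication in this algebra costs $O(3^K)=O(T^{1.6})$ operations. The Fourier coefficients of the rational functions $J_{\wt\theta}[u]$ are obtained from Lyapunov equations. For the polynomial targets above, the whole procedure therefore uses two eigendecompositions and a number of arithmetic operations that is polynomial in $N$ and $T$. No nonconvex optimization is involved.

\subsection{Theoretical properties}

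The next theorem does not refer to time series. Let $\V$ be any finite-dimensional Euclidean space, and let $\|\cdot\|$ be a second norm on its complexification. Let $\zeta=(g+\mathrm i\wt g)/\sqrt2$, where $g$ and $\wt g$ are independent standard Gaussian vectors in $\V$. Below, $d$ plays the role of an effective dimension and $\nu$ that of a sample size.

\begin{theorem}[Holomorphic functionals]\label{t4}
There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{itemize}
\item[(a)] $\E\|\zeta\|^2\le d$, $\|x\|^2\le(d/K)|x|^2$ for all $x$, and $d\le c\nu$;
\item[(b)] $F$ is holomorphic on $\{\|x\|<1\}$ and real at real points, with $|\nabla F|\le1$;
\item[(c)] $s_1,\dots,s_K\in\V$ are i.i.d.\ with mean $\mu$, where $\|\mu\|\le1/4$, and $\|\langle u,s_1-\mu\rangle\|_{L^4}^2\le K|u|^2/\nu$ for all $u\in\V$.
\end{itemize}
Then the estimator \eqref{eq:polar} has the following properties.
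\begin{itemize}
\item[(i)] $|\E\wh F-F(\mu)|\le2\cdot4^{-K}|\mu|$ and $\|\wh F-\E\wh F\|_{L^4}^2\le C/\nu$.
\item[(ii)] There is a nonrandom $u$ with $|u-\nabla F(\mu)|\le2\cdot4^{-K}$ such that $W_1=K^{-1}\sum_i\langle u,s_i-\mu\rangle$ satisfies $0\le\var\wh F-\var W_1\le Cd/\nu^2$.
\item[(iii)] Along any sequence of such problems with $K\to\infty$ and $\nu\var\wh F\to v^2$, the variable $\sqrt\nu(\wh F-\E\wh F)$ converges in distribution to $\mathcal N(0,v^2)$.
\end{itemize}
\end{theorem}

For the operator norm on $N\times N$ matrices, $d$ has order $N+K$, although the space has dimension $N^2$. This is why the dense matrix $\Sigma^*$ costs no more than the loadings. Part (iii) does not require the linear term $W_1$ to dominate.

\section{Conclusion and discussion}

Under Assumptions \ref{a1}--\ref{a4}, nondegenerate targets in the supervised factor model can be estimated with the classical variance when $N=o(T)$. Asymptotically exact intervals of length $O_p(T^{-1/2})$ remain available when $N$ is a small multiple of $T$.

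Three matters are not settled here. First, $c_0$ is not explicit, and we determine neither the largest admissible ratio $N/T$ nor the smallest variance at a given ratio. Secondly, exponential decay is used to make the blocks nearly independent, so long memory would need another argument. Finally, $p$ and $K$ were chosen to simplify the proofs and require very long samples. We have not studied finite-sample performance, and a practical version would need shorter blocks and gaps.

\appendix
\section{Technical details}

\subsection{More notation and preliminaries}

We use the following known results.
\begin{itemize}
\item[(F1)] \emph{Cauchy and polarization estimates.} If a holomorphic map between normed spaces is bounded by $M$ on a ball of radius $R$, its Taylor term of degree $j$ at the center is bounded by $M(\|x\|/R)^j$. The associated symmetric $j$-linear map has norm at most $M(e/R)^j$.
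\item[(F2)] \emph{Hanson--Wright inequality} \citep{RV}. If $\xi$ has independent centered coordinates with sub-Gaussian norms at most $\kappa$, then
\[
\mathbb P(|\xi'Q\xi-\E\xi'Q\xi|>t)\le2\exp\{-c\min(t^2/|Q|^2,\ t/\|Q\|_\op)\}.
\]
In particular, the centered form has $L^4$ norm at most $C|Q|$.
\item[(F3)] \citep{Rio}. If $\E(Y\mid X)=0$, then $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+3\|Y\|_{L^4}^2$.
\item[(F4)] \citep{NP,PT}. Consider a sequence of vectors of multiple Wiener integrals of orders $k=1,\dots,k_0$, with symmetric kernels $h_k$ and converging variances. If the contractions satisfy $|h_k\otimes_lh_k|\to0$ for all $1\le l<k$, the vector converges in law to a vector of independent normal variables. Here $|h\otimes_lh|=|M'M|$, where $M$ is the matrix obtained from $h$ by grouping $l$ indices into rows.
\end{itemize}
In Section A.2, constants depend only on $\kappa,\rho,\Lambda$, and $T$ is large. We may take $\delta$ as small as needed by decreasing $c_0$. On the complexification of $\V$, define
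\[
\|\theta\|_\diamond=(|X_1|^2+|X_2|^2)^{1/2}+\sum_{j=1}^p|H_j|+\|\Sigma\|_\op .
\]
The ranks are bounded, and a symmetric Gaussian matrix has operator norm of order $\sqrt N$. Hence
\begin{equation}\label{eq:width}
\E\|\zeta\|_\diamond^2\le C(N+p^2),\qquad \|x\|_\diamond^2\le(p+2)|x|^2,\qquad |x|\le\sqrt N\|x\|_\diamond .
\end{equation}
We often use that $\|\cdot\|_W$ is submultiplicative and that $\|XY\|_2$ and $\|YX\|_2$ are at most $\|X\|_W\|Y\|_2$. Finally, let $y_t^\circ=\varepsilon_t+\sum_{j=1}^p\Psi_j^*\varepsilon_{t-j}$. A circle marks a statistic computed from $y^\circ$ on the later segments, with the pilot unchanged.

\subsection{Proofs of the results in Section 2}

We first state three lemmas, which are proved in Section A.2.4.

\begin{lemma}[Pilot]\label{l1}
There is an event $\mathcal E$, determined by the first segment, with $\mathbb P(\mathcal E)\to1$, on which the following hold. The matrix $\wt U_i$ has $r_i$ columns, and $\|\wt U_i\wt U_i'-P_i\|_\op\le C\delta$. Some $\theta^*\in\V$ represents $(\Psi^\circ,\Sigma^*)$ and satisfies $\|\wt\theta-\theta^*\|_\diamond\le C\delta$. The eigenvalues of $\sum_{j=1}^pH_j^*H_j^{*\prime}$ and $\sum_{j=1}^pH_j^{*\prime}H_j^*$ are at least $c$.
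\end{lemma}

Let $\I$ be the symmetric operator on $\V$ whose quadratic form is the Fisher information in \eqref{eq:V}.

\begin{lemma}[Inverse map]\label{l2}
For every sufficiently small constant $R_0>0$ there is $R>0$ such that, on $\mathcal E$ and for small $\delta$:
\begin{itemize}
\item[(a)] $c|u|^2\le\langle\I u,u\rangle\le C|u|^2$ for real $u$, and $\|D\eta(\theta^*)-\I\|_\op\le C\delta$;
\item[(b)] $\|J_{\wt\theta}[u]\|_2\le C|u|$ and $\|J_{\wt\theta}[u]-J_{\theta^*}[u]\|_2\le C\delta|u|$;
\item[(c)] $\Theta$ is holomorphic on $\{\|x\|_\diamond<R\}$ and real at real points, with $\|\Theta-\theta^*\|_\diamond<R_0$ and $\|D\Theta\|_\op\le C$. The point $\mu=\eta(\theta^*)$ satisfies $\|\mu\|_\diamond\le R/4$ and $\Theta(\mu)=\theta^*$.
\end{itemize}
\end{lemma}

\begin{lemma}[Scores]\label{l3}
For a nonrandom series $J=J^\sharp$ with real coefficients, let $Q(J)=\frac12\int\tr\{J(\wh f^\circ-f_{\theta^*})\}$. Then $\E Q(J)=0$ and $\|Q(J)\|_{L^4}\le C\|J\|_2/\sqrt n$. If $u$ has no $\Sigma$ component or the errors are Gaussian, then $n\var Q(J_{\theta^*}[u])=\langle\I u,u\rangle+o(1)|u|^2$.
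\end{lemma}

\subsubsection{Proof of Theorems \ref{t1} and \ref{t2}}

We work on $\mathcal E$. Call $g$ \emph{admissible} if it is holomorphic on $\{\|\theta-\theta^*\|_\diamond<R_0\}$, real at real points and satisfies $|\nabla g|\le C$ there, and if it is free of $\Sigma$ unless the errors are Gaussian. It may depend on the pilot. Put
\[
V_g=\langle\nabla g(\theta^*),\I^{-1}\nabla g(\theta^*)\rangle\asymp|\nabla g(\theta^*)|^2 .
\]
For small $R_0$, Assumption \ref{a4} makes $\psi(\theta)$ admissible, with $V_\psi=V$. Integrating $D\psi$ along the line from $\Psi^\circ$ to $\Psi^*$ gives $|\psi(\theta^*)-\psi^*|\le C\rho^p$. Let $\wh g_1,\dots,\wh g_B$ be the estimates \eqref{eq:polar} for $F=g\circ\Theta$. By Lemma \ref{l2}(c), $|\nabla F|\le C$ on $\{\|x\|_\diamond<R\}$.

\medskip\noindent\textbf{Step 1} (Truncation). By Markov's inequality, with probability tending to one, $|y_t|\le T^2$, $|y_t^\circ|\le T^2$ and $|y_t-y_t^\circ|\le T\rho^p$ for all $t\le T$. Then, in both norms, all scores $s_i,s_i^\circ$ are at most $T^5$ and all differences $s_i-s_i^\circ$ are at most $T^5\rho^p$. Applying (F1) to $\nabla F$ gives
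\[
|D^kF(0)[x_1,\dots,x_k]|\le C^kk!\,|x_k|\prod_{i<k}\|x_i\|_\diamond .
\]
Hence $\max_\ell|\wh g_\ell-\wh g_\ell^\circ|\le K^2(CT^5)^K\rho^p=\exp\{O(\log^2T)-c\log^3T\}=o(T^{-1})$.

\medskip\noindent\textbf{Step 2} (Expansion). Each $\wh f^\circ$ depends only on the errors within its own block. Given the pilot, the $BK$ scores $s_i^\circ$ are therefore i.i.d.\ with mean $\mu$, and $\langle s_i^\circ-\mu,u\rangle$ is a copy of $Q(J_{\wt\theta}[u])$. Note that $Kn/m\to1$ and $K\le p$. By \eqref{eq:width} and Lemmas \ref{l2} and \ref{l3}, Theorem \ref{t4} applies to a constant multiple of $F$, with
\[
\|\cdot\|=\|\cdot\|_\diamond/R,\qquad d=C(N+p^2),\qquad \nu=cm,
\]
because $d/\nu\le C\delta^4$ is small. The bias is at most $C4^{-K}\sqrt N=o(T^{-1})$. Consequently, uniformly in $\ell$,
\begin{equation}\label{eq:exp}
\wh g_\ell=g(\theta^*)+m^{-1/2}e_\ell+o_p(T^{-1}).
\end{equation}
Given the pilot, the $e_\ell$ are i.i.d., centered, bounded in $L^4$ and linear in $g$. They are asymptotically normal along any sequence on which their variance $v^2$ converges.

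\medskip\noindent\textbf{Step 3} (Variance). Let $u^*=\I^{-1}\nabla g(\theta^*)$. The operator $\I$ does not couple $\Sigma$ with the other coordinates, so $u^*$ has no $\Sigma$ component when $g$ is free of $\Sigma$. We have $\nabla F(\mu)=\{D\eta(\theta^*)'\}^{-1}\nabla g(\theta^*)$. By Lemma \ref{l2}(a,b), the vector $u$ in Theorem \ref{t4}(ii) therefore satisfies
\[
\|J_{\wt\theta}[u]-J_{\theta^*}[u^*]\|_2\le C\delta V_g^{1/2}+o(1).
\]
Since $\langle\I u^*,u^*\rangle=V_g$, Lemma \ref{l3} gives $|(m\var W_1)^{1/2}-V_g^{1/2}|\le C\delta V_g^{1/2}+o(1)$. Theorem \ref{t4}(ii) gives $0\le v^2-m\var W_1\le C\delta^4$. For small $\delta$ we conclude that
\begin{equation}\label{eq:var}
v\ge V_g^{1/2}/2-o(1),\qquad |v^2-V_g|\le C\delta+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4} (Conclusion). Take $g=\psi$. As $Bm\asymp T$, the rates in Theorem \ref{t1} follow from \eqref{eq:exp}. For the other claims, it suffices to study the $e_\ell$ along an arbitrary sequence of pilot values in $\mathcal E$. By \eqref{eq:var}, we may pass to a subsequence on which $v$ has a positive limit and $B$ is either constant or divergent.

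If $B$ is constant, $(e_1,\dots,e_B)$ converges to an i.i.d.\ nondegenerate normal sample, so the $t$ statistic converges to Student's law. If $B\to\infty$, the bounded fourth moments give the central limit theorem and the consistency of the sample variance. In both cases the coverage tends to $1-\alpha$. Under the conditions of Theorem \ref{t2}, we also have $Bm/T\to1$ and $\delta\to0$, so $v^2/V\to1$ by \eqref{eq:var}. This proves both theorems. \qed

\subsubsection{Proof of Corollaries \ref{c1} and \ref{c2}}

The entries of $\gamma_1,\gamma_2,G_j$ are admissible, and $A_j(\theta^*)=A_j^*$ for $j\le p$. Moreover, $G_j-H_j$ depends only on $X_1,X_2,H_1,\dots,H_{j-1}$, so the derivative of $G_j$ in $H_j$ is the identity.

For Corollary \ref{c1}, put
\[
g(\theta)=\gamma_1(\theta)'G_j^*\gamma_2^*+\gamma_1^{*\prime}G_j^*\gamma_2(\theta)+\gamma_1^{*\prime}G_j(\theta)\gamma_2^* ,
\]
so that $V_g=V$. The first two terms have a constant gradient $w$ with $|w|\le C(|\gamma_1^*|+|\gamma_2^*|)$. The gradient of the third is at most $C|\gamma_1^*||\gamma_2^*|$ on the ball. Since $|\gamma_1^*|\asymp|P_1a|$ and $|\gamma_2^*|\asymp|P_2b|$, the bound on $V$ follows.

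The $H_j$ component of the gradient shows that $|\gamma_1^*||\gamma_2^*|\le|\nabla g(\theta^*)|$, and hence also $|w|\le C|\nabla g(\theta^*)|$. Thus $g/\sqrt V$ is admissible if $V>0$, and $g$ is constant if $V=0$. Let $E_\ell$ collect the errors of $\wh\gamma_1,\wh G_j,\wh\gamma_2$ on segment $\ell$. By \eqref{eq:exp}, $B^{-1}\sum_\ell|E_\ell|^4=O_p(m^{-2})$, and so $\max_\ell|E_\ell|=o_p(1)$. Since \eqref{eq:polar} is linear in $F$,
\[
\wh\psi_\ell-\psi^*=\wh g_\ell-g(\theta^*)+O(|E_\ell|^2).
\]
The last term changes the sample mean and standard deviation by $O_p(1/m)=O_p(B/T)$. This gives the rate, and the change is $o_p(\sqrt{V/T})$ when $TV/B^2\to\infty$. Step 4 applied to $g/\sqrt V$ completes the proof.

For Corollary \ref{c2}, let $g$ be the vector estimand, and note that $|g(\theta^*)|\asymp\Delta$. Under the null hypothesis, $|\nabla(\lambda'g)(\theta^*)|\ge1/2$ for every unit vector $\lambda$. For $G_j$, this follows from the derivative in $H_j$. For $\gamma_1$, the gradient is $(I-\wt U_1\wt U_1')a\lambda'$, which has norm at least $1-C\delta$ when $P_1a=0$. The case of $\gamma_2$ is the same. By \eqref{eq:exp}, \eqref{eq:var} and the Cram\'er--Wold device, Step 4 applies to the vector errors, whose limiting covariance is nonsingular. This gives the level.

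Under any alternative, the sample mean is $\bar g=g(\theta^*)+O_p(T^{-1/2})$, and the sample covariance matrix satisfies $\tr\wh S/B=O_p(1/T)$. Hence $B\bar g'\wh S^{-1}\bar g\ge B|\bar g|^2/\tr\wh S$ diverges if $\sqrt T\Delta\to\infty$. The critical values are bounded over $B>k$, which gives the power. \qed

\subsubsection{Proof of Theorem \ref{t3}}

(i) Let $M=\lfloor c_1T\rfloor$, with $0<c_1\le1/4$ small enough that $M+3\le N$. Let $x_t\in\mathbb R^{M+1}$ and $e_t\in\mathbb R^2$ be independent standard Gaussian white noises, and set
\[
w_t=uv'x_{t-1}+e_t,\qquad u=(\psi,1)',\quad v=(1,v_0')',\quad |\psi|\le h/\sqrt T,
\]
for a constant $h$. Form $y_t$ from $w_t$, $x_t$ and further independent standard white noises, with $w_{1t}$ and $x_{1t}$ as the first two coordinates. Regard $u,v$ as orthogonal vectors in $\mathbb R^N$. Then $A(z)=\Psi(z)-I=zuv'$ and $\Sigma=I$, and the target is $\psi$. If $||v|^2-2|\le T^{-1/4}$, the model belongs to the class.

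We claim that $V\to1/2$ uniformly over these models. Varying $\psi$ alone has information $|v|^2$, so $V\ge|v|^{-2}$. Conversely, take a tangent direction with information at most one, so that $|\dot\Psi_1|\le1$, and let $u_\perp=(1,-\psi)'$. Then $u_\perp'\Psi^{-1}\dot\Psi=u_\perp'\dot\Psi=\beta zv'$ for a scalar $\beta$, whence $|\beta|\le|u_\perp|/|v|$. The derivative of the target differs from $\beta$ by at most $|\psi|$. Thus $\sqrt V\le|u_\perp|/|v|+|\psi|$, which proves the claim.

Now give $v_0$ the prior $\mathcal N(0,I/M)$ and reveal $x_0$. Let $(X_1,X_0)$ be the matrix with rows $x_0',\dots,x_{T-1}'$, where $X_1$ is its first column. Given this matrix, the responses are Gaussian with mean $u\otimes X_1$ and covariance $I+uu'\otimes X_0X_0'/M$. The mean contributes at most $|X_1|^2$ to the Fisher information for $\psi$. Each of the $M$ nonzero eigenvalues $\lambda$ of $X_0X_0'/M$ contributes
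\[
\frac{2\lambda^2\psi^2}{(1+\lambda|u|^2)^2}+\frac{\lambda^2}{1+\lambda|u|^2}\le2\psi^2+\lambda-\frac{\lambda}{1+\lambda}.
\]
Both $|X_1|^2$ and the sum of these eigenvalues have mean $T$. With probability tending to one, the least singular value of $X_0$ exceeds $\sqrt T/4$, and then every $\lambda\ge1/4$. The total information is thus at most $T\{2-c_1/5+o(1)\}$.

Give $\psi$ the cosine-squared prior on $[-h/\sqrt T,h/\sqrt T]$, whose information is $\pi^2T/h^2$. By the van Trees inequality \citep{GL}, $T$ times the Bayes risk under squared error is at least $\{2-c_1/5+\pi^2/h^2+o(1)\}^{-1}$. For large $h$, its limit exceeds $1/2$. Suppose that an estimator had the stated normal limit, and clip it to the support of the prior. Its scaled loss would be at most $\min\{T(\wh\psi-\psi)^2,4h^2\}$. The condition on $|v|$ has prior probability tending to one, so the scaled Bayes risk would be at most $1/2+o(1)$. This is a contradiction.

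(ii) Let $M=N-2$, and let $\omega$ be uniform on $\{\pm M^{-1/2}\}^M$. Take independent standard Gaussian white noises $x_t,e_t\in\mathbb R$ and $g_t\in\mathbb R^M$, and set
\[
w_t=x_{t-1}+e_t,\qquad \wt x_{t-1}=\epsilon\omega w_t+g_t,\qquad y_t=(w_t,x_t,\wt x_t')'.
\]
For fixed $\omega$, the triples $(w_t,x_{t-1},\wt x_{t-1})$ are i.i.d., and
\[
\E(w_t\mid x_{t-1},\wt x_{t-1})=(x_{t-1}+\epsilon\omega'\wt x_{t-1})/(1+\epsilon^2).
\]
For small $\epsilon$, $y_t$ is therefore a rank-one VAR(1) in the class, with $\psi=1/(1+\epsilon^2)$.

The sample is a function of $T+1$ triples, and the law of their $(w,x)$ parts does not depend on $\epsilon$. Given these parts, the $\chi^2$ divergence of the mixture over $\omega$ from the model with $\epsilon=0$ is
\[
\E\exp(\epsilon^2|w|^2\omega'\wt\omega)-1\le\exp\{\epsilon^4|w|^4/(2M)\}-1,
\]
where $\wt\omega$ is an independent copy of $\omega$. We have $\mathbb P(|w|^2\le3T)\to1$. With $\epsilon^2=c'\min\{1,\sqrt M/T\}$ and a small absolute $c'$, the total variation distance is at most $1/2$. The two targets differ by at least $\epsilon^2/2$, and Le Cam's two-point argument finishes the proof. \qed

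\subsubsection{Proofs of the three lemmas}

\begin{proof}[Proof of Lemma \ref{l1}]
For unit vectors $a,b$ and $h\le q$, the variable $a'\check\Gamma_hb$ is a quadratic form in the $\xi_t$ with operator norm at most $C/m$ and Frobenius norm at most $C/\sqrt m$. Let $\Gamma_h=\E y_{t+h}y_t'$. By (F2) and a union bound over $1/4$-nets, the event
\[
\mathcal E=\Big\{\max_{h\le q}\|\check\Gamma_h-\Gamma_h\|_\op\le C\delta^2\Big\}
\]
has probability at least $1-Cqe^{-N-p^2}\to1$.

The covariance matrix of $(y_{t-1},\dots,y_{t-q})$ has eigenvalues in $[c,C]$, and on $\mathcal E$ it is estimated to within $Cq\delta^2$ in operator norm. The matrix $(A_1^*,\dots,A_q^*)$ solves the population Yule--Walker equations up to an error $C\rho^q$. Therefore
\[
\|\check A-A^*\|_W+\|\wt\Sigma-\Sigma^*\|_\op\le Cq(q\delta^2+\rho^q)\le C\delta,
\]
and a Neumann series gives $\|\check\Psi-\Psi^*\|_W\le C\delta$.

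Since $A=(\Psi-I)\Psi^{-1}=\Psi^{-1}(\Psi-I)$, Assumption \ref{a2} shows that the nonzero eigenvalues of $\sum_{j\ge1}\Psi_j^*\Psi_j^{*\prime}$ and $\sum_{j\ge1}\Psi_j^{*\prime}\Psi_j^*$ are at least $c$. These matrices are estimated to within $C\delta$. For small $\delta$, the threshold $\delta^{1/2}$ thus selects the correct ranks, and the Davis--Kahan theorem gives $\|\wt U_i\wt U_i'-P_i\|_\op\le C\delta$. Set
\[
U_i^*=P_i\wt U_i(\wt U_i'P_i\wt U_i)^{-1},\qquad X_i^*=U_i^*-\wt U_i,\qquad H_j^*=\wt U_1'\Psi_j^*\wt U_2 .
\]
Then $\wt U_i'X_i^*=0$, $\Psi_j^*=U_1^*H_j^*U_2^{*\prime}$ and $\|\wt\theta-\theta^*\|_\diamond\le C\delta$. The singular values of $U_i^*$ lie in $[1,2]$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $\rho_1=\sqrt\rho$. In the Banach algebra with norm $\sum_{j\ge0}\rho_1^{-j}\|X_j\|_\op$, the series $(\Psi^*)^{-1}$ is bounded, and $\Psi^\circ-\Psi^*$ has norm $O(\rho_1^p)$. Hence the coefficients of $(\Psi^\circ)^{-1}$ are $O(\rho_1^j)$. On a complex ball $\{\|\theta-\theta^*\|_\diamond<R_0\}$ with small $R_0$, the $W$ norms of $\Psi_\theta^{\pm1}$, $\Sigma^{\pm1}$, $H$ and $U_i$ are at most $C$. It follows that
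\begin{equation}\label{eq:Df}
\|Df_\theta[u]\|_2+\|J_\theta[u]\|_2\le C|u|,\qquad \|Df_\theta[u]\|_W\le C\|u\|_\diamond .
\end{equation}
Part (b) follows from \eqref{eq:Df} and (F1).

\emph{Bounds in both norms.} For $\vartheta,\theta$ in the ball, define the operator $\I(\vartheta,\theta)$ by
\[
\langle\I(\vartheta,\theta)w,u\rangle=\frac12\int\tr\{J_\vartheta[u]\,Df_\theta[w]\},
\]
so that $D\eta(\theta)=\I(\wt\theta,\theta)$. By \eqref{eq:Df}, it is bounded for the Euclidean norm. For the other norm, put $Y=f_\vartheta^{-1}Df_\theta[w]f_\vartheta^{-1}$ and $Z=\Sigma\Psi^\sharp Y$, where $\Sigma,\Psi,H,U_i$ now refer to $\vartheta$. Then $Y=Y^\sharp$, $\|Y\|_W+\|Z\|_W\le C\|w\|_\diamond$, and
\[
\langle\I(\vartheta,\theta)w,u\rangle=\int\tr(Z\dot\Psi)+\frac12\tr\Big(\dot\Sigma\int\Psi^\sharp Y\Psi\Big),\qquad
\dot\Psi=\dot X_1HU_2'+U_1\dot HU_2'+U_1H\dot X_2',
\]
where dots denote the components of $u$. Up to transposition and projection, the components of $\I(\vartheta,\theta)w$ are $\int HU_2'Z$, $\int ZU_1H$, distinct coefficients of $U_2'ZU_1$, and $\frac12\int\Psi^\sharp Y\Psi$. All but the last have bounded rank. Hence $\|\I(\vartheta,\theta)w\|_\diamond\le C\|w\|_\diamond$. By (F1), in both operator norms,
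\begin{equation}\label{eq:lip}
\|\I(\vartheta,\theta)-\I(\theta^*,\theta^*)\|\le C(\|\vartheta-\theta^*\|_\diamond+\|\theta-\theta^*\|_\diamond).
\end{equation}

\emph{Inverse at $\theta^*$.} Put $\Phi=\Psi^{-1}\dot\Psi$, which contains only positive powers of $z$. Then
\begin{equation}\label{eq:symbol}
\Psi^\sharp J_{\theta^*}[u]\Psi=\Sigma^{-1}\Phi+\Sigma^{-1}\dot\Sigma\Sigma^{-1}+\Phi^\sharp\Sigma^{-1},
\end{equation}
and integration shows that $\I(\theta^*,\theta^*)=\I$. The $\Sigma$ block of $\I$ has inverse $X\mapsto2\Sigma X\Sigma$, which is bounded in both norms. The other block, $\mathcal A$, has quadratic form at least $c\|\dot\Psi\|_2^2$. We have
\[
\wt U_1'\dot\Psi\wt U_2=\dot H,\qquad \dot\Psi\wt U_2=\dot X_1H+U_1\dot H,\qquad \wt U_1'\dot\Psi=\dot HU_2'+H\dot X_2' .
\]
With Lemma \ref{l1}, these identities show that $\mathcal A\ge cI$. Together with \eqref{eq:lip}, this proves (a).

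To bound $\mathcal A^{-1}$ for $\|\cdot\|_\diamond$, we use the conjugation argument of \citet{CT}. Give $(X_1,X_2)$ the index $0$ and $H_j$ the index $j$. For a unit vector in block $j$, the coefficients of $\Phi$ vanish below lag $j$ and satisfy $|\Phi_k|\le C\rho_1^{k-j}$. Hence $\|\mathcal A_{jk}\|_\op\le C\rho_1^{|j-k|}$. Conjugating $\mathcal A$ by $\mathrm{diag}(e^{\pm\beta j})$ changes it by at most $C\sum_h\rho_1^{|h|}(e^{\beta|h|}-1)$, which is below $c/2$ for a small constant $\beta>0$. Therefore $\|(\mathcal A^{-1})_{jk}\|_\op\le(2/c)e^{-\beta|j-k|}$, and $\I^{-1}$ has norm at most some $C_1$ in both norms.

\emph{Contraction.} By \eqref{eq:lip}, there is a constant $R_1<R_0/2$ such that, for small $\delta$, the operator $I-\I^{-1}D\eta(\theta)$ has both norms at most $1/2$ on $\mathcal B=\{\|\theta-\wt\theta\|_\diamond\le R_1\}$. Let $R=R_1/(2C_1)$. For $\|x\|_\diamond<R$, the map $\theta\mapsto\theta+\I^{-1}\{x-\eta(\theta)\}$ is a contraction of $\mathcal B$ into itself. Its fixed point $\Theta(x)$ is a uniform limit of polynomials in $x$, so it is holomorphic, and it is real for real $x$. Also $\|D\Theta\|_\op\le2C_1$. Finally, for small $\delta$ we have $\theta^*\in\mathcal B$ and $\|\mu\|_\diamond\le C\delta\le R/4$. Uniqueness of the fixed point gives $\Theta(\mu)=\theta^*$.
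\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
We have $\E\wh f^\circ=f_{\theta^*}$, and
\[
Q(J)=\frac1n\sum_{t\in\mathcal T}(q_t-\E q_t),\qquad q_t=\frac12y_t^{\circ\prime}J_0y_t^\circ+\sum_{h=1}^{2p}y_{t+h}^{\circ\prime}J_hy_t^\circ .
\]
The quadratic form $\sum_tq_t$ has Frobenius norm at most $\sqrt n\|J\|_2$ in $y^\circ$. The linear map from $\xi$ to $y^\circ$ has bounded operator norm, so (F2) gives the $L^4$ bound.

Now let $J=J_{\theta^*}[u]$. The series $Df_{\theta^*}[u]$ is supported on $|h|\le p$, and the coefficients of $f_{\theta^*}^{-1}$ decay exponentially. The part of $J$ beyond lag $2p$ therefore has $\|\cdot\|_2$ norm $o(1)|u|$. Write $q_t=\sum_{i,k=-p}^{2p}\varepsilon_{t+i}'M_{ik}\varepsilon_{t+k}$, where $\sum|M_{ik}|^2\le C|u|^2$. Shift each term in time so that its later index is $t$. This changes the centered sum over $\mathcal T$ by at most $Cp\sum|M_{ik}|\le Cp^2|u|=o(\sqrt n)|u|$ in $L^2$. By \eqref{eq:symbol}, $\sqrt nQ(J)$ is then within $o(1)|u|$ in $L^2$ of $n^{-1/2}\sum_{t\in\mathcal T}\varphi_t$, where
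\[
\varphi_t=\varepsilon_t'\Sigma^{-1}\sum_{k\ge1}\Phi_k\varepsilon_{t-k}+\frac12\{\varepsilon_t'\Sigma^{-1}\dot\Sigma\Sigma^{-1}\varepsilon_t-\tr(\Sigma^{-1}\dot\Sigma)\}.
\]
The $\varphi_t$ are martingale differences. Their variance is $\langle\I u,u\rangle$ if $\dot\Sigma=0$ or the errors are Gaussian.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

In this section $C$ is absolute, and $C_k$ depends only on $k$.

\medskip\noindent\textbf{Step 1} (Recentering). Let $F_K$ be the Taylor polynomial of $F$ at zero of degree $K$. By (F1) applied to $\nabla F$,
\begin{equation}\label{eq:FK}
|\nabla F_K(x)|\le2\quad(\|x\|\le1/2),\qquad |\nabla F(x)-\nabla F_K(x)|\le2\cdot4^{-K}\quad(\|x\|\le1/4).
\end{equation}
Put $Z_i=s_i-\mu$ and $\D_k=D^kF_K(\mu)$, and write $Z_S=(Z_i:i\in S)$. Then
\begin{equation}\label{eq:hoef}
\wh F=F_K(\mu)+\sum_{k=1}^KW_k,\qquad W_k=\frac{(K-k)!}{K!}\sum_{|S|=k}\D_k[Z_S].
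\end{equation}
Indeed, both sides are symmetric in $s_1,\dots,s_K$ and affine in each of them, and both equal $F_K(x)$ when all $s_i=x$. A symmetric multi-affine function is determined by its diagonal. Thus $\E\wh F=F_K(\mu)$, and integrating \eqref{eq:FK} from $0$ to $\mu$ gives the bias bound.

\medskip\noindent\textbf{Step 2} (Size of the derivatives). Apply (F1) to $\nabla F_K$ on the ball of radius $1/4$ about $\mu$. For all complex $x$,
\begin{equation}\label{eq:cauchy}
|\D_k[x,\dots,x,\cdot\,]|\le2(k-1)!\,(4\|x\|)^{k-1}.
\end{equation}
Distinct monomials in the coordinates of $\zeta$ are orthogonal, and each coordinate satisfies $\E|\zeta_a|^{2j}=j!$. Hence every symmetric tensor $h$ of order $j$ satisfies
\[
\E|h[\zeta,\dots,\zeta]|^2=j!\,|h|^2 .
\]
By (a) and Gaussian concentration, $\E\|\zeta\|^{2j}\le(Cd)^j$ for $j\le2K$. Put $x=\zeta$ in \eqref{eq:cauchy}, square and take expectations. The left side becomes $(k-1)!\,|\D_k|^2$, so
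\begin{equation}\label{eq:HS}
|\D_k|^2\le4(k-1)!\,(Cd)^{k-1}\qquad(1\le k\le K).
\end{equation}

\medskip\noindent\textbf{Step 3} (Moments). Suppose that $Z_1,\dots,Z_K$ are any independent centered vectors with $\|\langle u,Z_i\rangle\|_{L^4}^2\le\sigma^2|u|^2$. For arbitrary tensors $c_S$,
\begin{equation}\label{eq:hyper}
\Big\|\sum_Sc_S[Z_S]\Big\|_{L^4}^2\le\sum_S(3\sigma^2)^{|S|}|c_S|^2 .
\end{equation}
To see this, write the sum as $X+\langle Y,Z_K\rangle$, where $X$ and $Y$ do not involve $Z_K$. By (F3) and Minkowski's inequality, its squared $L^4$ norm is at most $\|X\|_{L^4}^2+3\sigma^2\sum_a\|Y_a\|_{L^4}^2$, and induction on $K$ gives \eqref{eq:hyper}.

We take $\sigma^2=2K/\nu$. This value is also valid if some of the $Z_i$ are replaced by Gaussian vectors with the same covariance. Since $K!/(K-k)!\ge(K/e)^k$, the contribution of $W_k$ to the right side of \eqref{eq:hyper} is
\begin{equation}\label{eq:wk}
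w_k=\Big\{\frac{(K-k)!}{K!}\Big\}^2\binom Kk\Big(\frac{6K}\nu\Big)^k|\D_k|^2\le\Big(\frac{6e}\nu\Big)^k\frac{|\D_k|^2}{k!}\le\frac C\nu\Big(\frac{Cd}\nu\Big)^{k-1},
\end{equation}
by \eqref{eq:HS}. Choose $c$ so that the ratio $Cd/\nu$ is at most $1/2$. Summing \eqref{eq:wk} proves the moment bound in (i). The $W_k$ are uncorrelated, so summing over $k\ge2$ proves (ii) with $u=\nabla F_K(\mu)$.

\medskip\noindent\textbf{Step 4} (Gaussian replacement). Replace the $Z_i$ one at a time by independent Gaussian vectors with the same covariance, as in \citet{MOO}. This does not change the variance of any $W_k$. At the $i$th replacement, the normalized statistic $\sqrt\nu\sum_kW_k$ has the form $X+\langle Y,Z_i\rangle$, with $(X,Y)$ independent of $Z_i$. By \eqref{eq:hyper}, both before and after the replacement,
\[
\|\langle Y,Z_i\rangle\|_{L^4}^2\le\nu\sum_k(k/K)w_k\le C/K .
\]
The first two conditional moments agree. A Taylor expansion shows that the characteristic function at $t$ changes by at most $C|t|^3K^{-3/2}$. The total change is $O(K^{-1/2})$ for fixed $t$, so it suffices to prove (iii) for Gaussian $Z_i$.

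\medskip\noindent\textbf{Step 5} (Contractions). Fix $1\le l<k$. Let $\mathbf g$, $\mathbf h$ and $\wt{\mathbf h}$ be independent lists of $l-1$, $k-l-1$ and $k-l-1$ real standard Gaussian vectors. Define the matrices
\[
M=\D_k[\cdot,\cdot,\mathbf g,\mathbf h],\qquad \wt M=\D_k[\cdot,\cdot,\mathbf g,\wt{\mathbf h}].
\]
Averaging $M'\wt M$ over $\mathbf g$ gives the contraction $\D_k\otimes_l\D_k$ evaluated at $\mathbf h$ and $\wt{\mathbf h}$. By Jensen's inequality,
\[
|\D_k\otimes_l\D_k|^2\le\E|M'\wt M|^2\le\E\big(\|M\|_\op^2|\wt M|^2\big).
\]
Let $\Pi$ and $\wt\Pi$ be the products of the norms $\|\cdot\|$ of the $k-2$ vectors that enter $M$ and $\wt M$. Polarizing \eqref{eq:cauchy} gives $|Mx|\le C_k\Pi\|x\|$, and likewise for $\wt M$. Condition (a) then yields $\|M\|_\op^2\le C_k\Pi^2d/K$. For a real standard Gaussian vector $g$ we have $g=\sqrt2\,\E(\zeta\mid g)$, so $\E\|g\|^4\le Cd^2$. Averaging $|\wt Mg|^2$ over $g$ gives $|\wt M|^2\le C_k\wt\Pi^2d$. Hence
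\begin{equation}\label{eq:contr}
|\D_k\otimes_l\D_k|\le C_kd^{k-1}K^{-1/2}.
\end{equation}

Write $Z_i=\Omega g_i$ with standard Gaussian $g_i$ and symmetric $\Omega$, where $\|\Omega\|_\op^2\le K/\nu$. Then $\sqrt\nu W_k$ is a multiple Wiener integral with kernel
\[
h_k=\frac{\sqrt\nu\,(K-k)!}{k!\,K!}\ \mathbf 1_k\otimes(\Omega^{\otimes k}\D_k),
\]
where $\mathbf 1_k$ is the indicator of distinct indices in $\{1,\dots,K\}^k$. A contraction norm is the squared Schatten 4-norm of a flattening. That norm is multiplicative under Kronecker products and is at most the Frobenius norm. Multiplication by a matrix increases it by at most the operator norm of that matrix. By \eqref{eq:contr},
\[
|h_k\otimes_lh_k|\le C_k\nu^{1-k}|\D_k\otimes_l\D_k|\le C_k(d/\nu)^{k-1}K^{-1/2}\to0 .
\]
Pass to a subsequence on which $\nu\var W_k$ converges for each $k$. By (F4), every fixed partial sum of $\sqrt\nu\sum_kW_k$ has a normal limit. By \eqref{eq:wk}, the terms beyond order $k_0$ have total variance at most $C2^{-k_0}$, uniformly along the sequence. The full sum therefore converges to $\mathcal N(0,v^2)$, which proves (iii). \qed

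\end{document}
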